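# How Much Can a Proxy Save without Joint Gaussianity? Tight Bounds for Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cheap proxy score can reduce the number of costly rewards needed to identify the best arm. When reward and proxy are jointly Gaussian with unknown correlation $\rho$, Ma et al. (2026) attain the oracle cost $(1-\rho^2)/\Delta^2$ per arm, up to logarithmic factors and terms. We determine how much of this saving remains when the learner must be correct under only a variance bound on the reward. If the proxy's mean and variance are known, every algorithm pays an additional $\Delta^{-4/3}$, even on jointly Gaussian instances with an almost perfect proxy. Knowing the first $q$ proxy moments, for even $q$, changes this cost to $\Delta^{-2q/(2q-1)}$. Knowing the whole proxy law changes it to $\sqrt{\log(1/\Delta)}/\Delta$. These rates are cases of one formula. For every proxy law and every nondegenerate list of offline statistics, the optimal coefficient of $\log(1/\delta)$ is $\sum_i[(1-\rho_i^2)/\Delta_i^2+B_i(\Delta_i)/\Delta_i]$, up to universal constants. Here the *effective range* $B_i$ depends only on the proxy and on what is known about it. We prove the lower bound by convex duality and attain it with an elimination algorithm, SLACK, that needs no reward moment beyond the second.

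*Key words:* best-arm identification, control variates, lower bounds, heavy tails, moment problems

## 1. Introduction

Predictive models can score a customer or a user session at almost no cost, while observing the real outcome requires an experiment. Ma et al. (2026) use such scores as control variates in fixed-confidence best-arm identification (BAI). Their algorithm, PROBE, certifies the residual variance online at a calibration cost that does not depend on the gaps. As the correlation approaches one, its sample complexity becomes polylogarithmic in the inverse gap.

This guarantee rests on two kinds of assumptions.

- **Marginal information:** The reward has unit variance, and the proxy has a known mean and variance. Information about the proxy can be collected offline.
- **Joint Gaussianity:** This assumption gives the estimated residual variance an exact $\chi^2$ law. Proxy-only data cannot confirm it, and it fails in two of the three experiments of Ma et al. (2026).

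We ask how far the guarantee extends when only marginal information is available. The obstacle is that reward and proxy may agree on every observed unit and still disagree sharply on a rare one. Informally, $n$ pulls cannot exclude an event of probability $1/n$. Nor can they detect a change of $n^{-1/2}$ in the variance of typical units. The unseen event can therefore carry variance $n^{-1/2}$, which lets it move the mean reward by $n^{-3/4}$. Resolving a gap $\Delta$ then takes $\Delta^{-4/3}$ pulls.

The same reasoning suggests a remedy. Offline information about the proxy's tails limits how much variance can be hidden. In this paper, we quantify both effects and show that they match.

### 1.1. Main Contribution

- In Section 2, we formulate BAI with a variance bound on the reward and an arbitrary offline summary of the proxy. We show that PROBE can fail even when both marginals are exactly Gaussian, and we define the effective range.
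- In Section 3, we design SLACK (**S**econd-moment **L**ower-bounding for **A**rm **C**omparison with **K**nown proxy statistics). It obtains confidence intervals from lower certificates on second moments.
- In Sections 4.1 and 4.2, we prove a lower bound for all algorithms and a matching upper bound for SLACK. Both hold at finite confidence and have universal constants.
- In Section 4.3, we evaluate the bounds for moment summaries and for known proxy laws. We also show that one suitably chosen tail statistic is as useful as the entire law of an unbounded proxy, at all gaps simultaneously.

### 1.2. Related Work

**Control variates and model-generated feedback.** The closest work is Ma et al. (2026), which gives an upper bound under joint Gaussianity and no lower bound. Verma and Hanawal (2021) and Ji et al. (2025) study regret. The latter prove a matching Gaussian lower bound and treat non-Gaussian rewards through batching and moderate deviations. Ao et al. (2026) study identification with bounded outcomes and selective audits. These works share the aim of prediction-powered inference (Angelopoulos et al. 2023). To our knowledge, earlier work does not determine how the sample complexity depends on what is known about the proxy's distribution.

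**Variance-adaptive identification.** For rewards in $[0,1]$, Lu et al. (2021) show that the optimal cost per arm is of order $\sigma^2/\Delta^2+1/\Delta$. Jourdan et al. (2023) treat Gaussian rewards with unknown variances. Our formula has the shape of the first result, but the rewards are unbounded and the proxy supplies the range. Hammouda et al. (2026) and Ramdas and Martinez-Taboada (2026) study data-dependent intervals for unbounded observations under conditions on the observations themselves.

**Heavy tails and moment problems.** Alternatives that hide mass in a rare event go back to Bahadur and Savage (1956). Honda and Takemura (2010) and Agrawal et al. (2020) express bandit complexities through dual problems over nonnegative functions, and our certificates follow this idea. Those characterizations are variational and do not include proxies. Our separation argument is in the tradition of generalized Chebyshev inequalities (Karlin and Studden 1966), and the polynomial estimate in Proposition 4 is a Christoffel-function bound (see Lindsay and Basak 2000). Combining block means with VC theory is also known (Depersin 2020). Our contribution is the effective range and the proof that it governs both bounds.

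## 2. Problem Formulation

We first recall the Gaussian benchmark and then remove its distributional assumption.

### 2.1. Gaussian Baseline

There are $K$ arms. A pull of arm $i$ returns an independent copy of $(X_i,W_i)$, where $X_i$ is the reward and $W_i$ is the proxy, standardized to mean zero and variance one. We assume $\operatorname{Var}X_i\le1$ and write

$$p_i=\mathbb EX_i\in\mathbb R,\qquad \rho_i=\operatorname{Cov}(X_i,W_i),\qquad v_i=1-\rho_i^2,\qquad \xi_i=X_i-p_i-\rho_iW_i .$$

Then $\mathbb E\xi_i=\mathbb E[W_i\xi_i]=0$, and

$$v_i=\mathbb E\xi_i^2+(1-\operatorname{Var}X_i).\tag{1}$$

Thus $v_i$ is the residual variance plus any looseness in the variance bound. With unit reward variance, $\rho_i$ is the correlation.

Sample complexities are stated for instances with a unique best arm $i^*$ and gaps at most one. The gaps are $\Delta_i=p_{i^*}-p_i$ for $i\ne i^*$, and $\Delta_{i^*}=\min_{i\ne i^*}\Delta_i$. We write $T$ for the total number of pulls.

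Ma et al. (2026, Theorem 1) assume jointly Gaussian pairs with unit variances and $p_i\in[0,1]$. With tuning parameter $\kappa=1$, PROBE returns $i^*$ with probability at least $1-\delta$. Also with probability at least $1-\delta$,

$$T=O\left(\sum_{i=1}^K\left(\frac{v_i}{\Delta_i^2}+\log\frac e{\Delta_i}\right)\log\left(\frac K\delta\log\frac e{\Delta_i}\right)\right).\tag{2}$$

Gaussian marginals are not enough for this guarantee.

**Proposition 1.** *Fix $\delta<1/2$. There are two-arm instances with gap $\Delta\to0$, with $X_i\sim\mathcal N(p_i,1)$ and $W_i\sim\mathcal N(0,1)$, on which PROBE returns the wrong arm with probability at least $1-2\delta-o(1)$.*

### 2.2. BAI with an Offline Summary

An *offline summary* for arm $i$ is a linear space $\mathcal H_i$ of Borel functions on $\mathbb R$ that contains $1,w,w^2$, together with the finite values $\mathbb Eh(W_i)$ for $h\in\mathcal H_i$. We consider two kinds.

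- A *finite* summary has dimension $d_i<\infty$. For example, polynomials of degree at most $q$ encode the first $q$ moments. The summary is *regular* if no nonzero, nonnegative $h\in\mathcal H_i$ has mean zero. Moment summaries are regular whenever the proxy has infinite support.
- The *complete* summary consists of all integrable functions, so the proxy law is known. In this case we set $d_i=4$.

A law for $(X_i,W_i)$ is *consistent* if it matches the summary and $\operatorname{Var}X_i\le1$. An algorithm is *$\delta$-PAC* if, on every consistent instance, it stops and recommends a suboptimal arm with probability at most $\delta$.

We drop the arm index when discussing one arm. Let

$$\psi(z)=\min\{|z|,z^2\},\qquad u_b(w)=w^2/b^2-1 .$$

We say that $h$ *covers* $b$ if $h\ge u_b$ on $\mathbb R$. For $b\ge1$ and $\varepsilon\in(0,1]$, define

$$\Lambda(b)=\inf\{\mathbb E\psi(h(W)):h\in\mathcal H\text{ covers }b\},\qquad B(\varepsilon)=\inf\{b\ge1:b\Lambda(b)\le\varepsilon\}.$$

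A small $\Lambda(b)$ means that some known statistic is nearly zero on typical units and still dominates the proxy's tail beyond $b$. We call $B(\varepsilon)$ the *effective range*, and we set

$$N(\varepsilon)=\frac v{\varepsilon^2}+\frac{B(\varepsilon)}\varepsilon .$$

**Proposition 2.** *Let $b,t\ge1$ and $\varepsilon\in(0,1]$.*

*(a) $\Lambda(b)\le b^{-2}$ and $\Lambda(tb)\le\Lambda(b)/t^2$.*

*(b) $1\le B(\varepsilon)\le1/\varepsilon$ and $N(\varepsilon/t)\le t^2N(\varepsilon)$. Moreover, $b\Lambda(b)\le\varepsilon$ whenever $b>B(\varepsilon)$.*

*(c) $\mathbb E[W^2;|W|\ge2b]\le\frac43b^2\Lambda(b)$.*

## 3. SLACK: Second-moment Lower-bounding for Arm Comparison

An empirical residual variance can miss a rare event, so it does not give a valid upper certificate in our model. Means of nonnegative variables, however, can always be certified from below. Since

$$(p-a)^2\ge\mathbb E(X-a)^2-1,\tag{3}$$

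a lower certificate on $\mathbb E(X-a)^2$ shows that $p$ is far from $a$. Taking anchors $a$ on both sides of $p$ gives a confidence interval.

### 3.1. Certificate Preliminaries

Fix a block size $m\ge4$ and a level $\eta\in(0,1)$. Let $\ell=\lceil C_0(d+\log(1/\eta))\rceil$, where $C_0\ge1$ is a universal constant fixed in Appendix B.1. Draw $k=26\ell$ blocks of $m$ pairs. For a function $f(x,w)$, let $\operatorname{Low}(f)$ be the average of the $\ell$ smallest block means of $f$.

For a finite summary, put $\mathcal G=\mathcal H$. For the complete summary, put $\mathcal G=\operatorname{span}\{1,w,w^2,(u_c)_+\}$, where $c$ is the least positive integer with $\Lambda(c)<1/m$. In this case $\Lambda(c)=\mathbb E\psi((u_c(W))_+)$ is known to the learner.

The *second-moment lower certificate* at $a$ is

$$\Gamma(a)=\sup_{g\in\mathcal G,\ g\ge0}\left\{\frac m{m+1}\operatorname{Low}\big((x-a)^2+g(w)\big)-\mathbb Eg(W)\right\}.$$

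This is a concave maximization over a convex cone of dimension at most $d$. Let $\tilde p$ be a median of the block means of $X$. With $a$ ranging over integers, set

$$L=\max_{1\le\tilde p-a\le4m}\Big\{a+\sqrt{(\Gamma(a)-1)_+}\Big\},\qquad U=\min_{1\le a-\tilde p\le4m}\Big\{a-\sqrt{(\Gamma(a)-1)_+}\Big\}.\tag{4}$$

**Proposition 3.** *Under every consistent law, the following hold.*

*(a) $\Pr(L\le p\le U)\ge1-\eta$.*

*(b) If $\varepsilon\in(0,1]$ and $m\ge N(\varepsilon)$, then $\Pr(U-L\le1400\varepsilon)\ge1-\eta$.*

### 3.2. The SLACK Algorithm

SLACK uses these intervals within phase elimination (Even-Dar et al. 2006). Each active arm doubles its block size until its interval meets the accuracy of the current round.

> **Algorithm 1: SLACK**
>
> **Input:** $\delta$ and the offline summaries.
>
> **Initialization:** $S\leftarrow[K]$ and $r\leftarrow1$. For each arm, $j_i\leftarrow1$, $L_i\leftarrow-\infty$ and $U_i\leftarrow\infty$.
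>
> **While** $|S|>1$:
>
> 1. For each $i\in S$, repeat while $U_i-L_i>2^{-r}$:
>    - Set $j_i\leftarrow j_i+1$.
>    - Compute (4) from fresh pulls with $m=2^{j_i}$ and $\eta=\delta/(Kj_i^2)$.
>    - Set $L_i\leftarrow\max\{L_i,L\}$ and $U_i\leftarrow\min\{U_i,U\}$.
> 2. Remove every $i\in S$ with $U_i<\max_{i'\in S}L_{i'}$, and set $r\leftarrow r+1$.
>
> **Return** the arm in $S$, or any arm if $S$ is empty.

**Remark 1 (Why the proxy's tails matter).** The ideal control variate is a constant minus $(p-a+\rho w)^2$, because it cancels the predictable variation in $(X-a)^2$. This function is negative for large $|w|$, so it is not allowed in $\Gamma(a)$. Adding a multiple of a function that covers $|p-a|$ restores nonnegativity, and $\Lambda$ measures the noise this adds.

## 4. Sample Complexity

We now show that $\sum_iN_i(\Delta_i)$ is the optimal coefficient of $\log(1/\delta)$.

### 4.1. Lower Bound

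**Theorem 1.** *Suppose each summary is complete or regular, and let $\delta\le1/16$. Fix a consistent instance in which each arm satisfies at least one of the following:*

*(i) $\xi_i$ is Gaussian and independent of $W_i$;*

*(ii) $v_i\le\Delta_iB_i(\Delta_i)/2000$.*

*If a $\delta$-PAC algorithm satisfies $\Pr(T\le n)\ge1/2$ on this instance, then*

$$n\ge c\sum_{i=1}^K\left(\frac{1-\rho_i^2}{\Delta_i^2}+\frac{B_i(\Delta_i)}{\Delta_i}\right)\log\frac1\delta,\tag{5}$$

*where $c>0$ is universal. In particular, $\mathbb ET$ is at least half the right side. If the instance has unit reward variances, it suffices that the algorithm be $\delta$-PAC on consistent instances with unit reward variances.*

Condition (i) allows every proxy law, correlation and gap vector, and it includes all instances of Ma et al. (2026). Condition (ii) shows that the residual law is irrelevant once the second term dominates by a fixed factor.

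*Proof Sketch.* Take $b=B(\Delta)/2$, so that $\Lambda(b)>\Delta/b$. By duality, variance of order $b\Delta$ can be moved from typical proxy values into a rare event without changing the summary. This costs $O(\Delta/b)$ in Kullback–Leibler divergence. Because the reward follows the proxy on typical units, a comparable amount of reward variance is freed. Spending it on rare rewards at distance of order $b$ from $p$ moves the mean by more than $\Delta$. A change of measure then gives (5). The full proof is in Appendix A. ∎

### 4.2. $\delta$-PAC Analysis

**Theorem 2.** *For any finite or complete summaries, SLACK is $\delta$-PAC. On every consistent instance, with probability at least $1-\delta$, it returns $i^*$ after*

$$T\le C\sum_{i=1}^K\left(\frac{1-\rho_i^2}{\Delta_i^2}+\frac{B_i(\Delta_i)}{\Delta_i}\right)\left(d_i+\log\left(\frac K\delta\log\frac e{\Delta_i}\right)\right)\tag{6}$$

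*pulls, where $C$ is universal.*

*Proof Sketch.* On a clean event, every interval contains its mean, so the best arm survives. Arm $i$ is not pulled again once its interval has width at most $\Delta_i/4$. By Propositions 2 and 3, this happens at block size $O(N_i(\Delta_i))$. The full proof is in Appendix B. ∎

The bounds (5) and (6) agree up to a universal factor once $\log(1/\delta)\ge\max_i\{d_i+\log(K\log(e/\Delta_i))\}$. The logarithmic factor in (6) is the same as in (2). Our constants are large and have not been optimized.

### 4.3. Comparison with Benchmarks

We first evaluate the effective range. The symbol $\asymp$ denotes equality up to constant factors.

**Proposition 4.** *Let $\Delta\in(0,1]$, and let $q\ge2$ be even.*

*(a) Suppose $W\sim\mathcal N(0,1)$, and the summary gives the first $q$ moments or is complete ($q=\infty$). With $\bar q=\min\{q,\log(e/\Delta)\}$ and universal constants,*

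$$B(\Delta)\asymp\sqrt{\bar q}\,\Delta^{-1/(2\bar q-1)}.$$

*(b) Suppose $W$ has infinite support and $\mathbb EW^{2q}<\infty$, and the summary gives the first $q$ moments. Then $B(\Delta)\asymp\Delta^{-1/(2q-1)}$, with constants depending on $q$ and the law of $W$.*

*(c) Suppose the summary is complete. If $|W|\le M$, then $B(\Delta)\le M$. If $\Pr(|W|\ge t)\asymp t^{-\alpha}$ for $t\ge1$, where $\alpha>2$, then $B(\Delta)\asymp\Delta^{-1/(\alpha-1)}$, with constants depending on the law of $W$.*

An odd top moment does not change $B$, because a polynomial that covers $b$ has even degree. Table 1 gives the resulting costs on jointly Gaussian instances.

**Table 1.** Optimal coefficient of $\log(1/\delta)$ per arm on jointly Gaussian instances, up to constants, with $v=1-\rho^2$.

| Known about the proxy | Optimal cost | Oracle order $v/\Delta^2$ is attainable when |
|---|---|---|
| Mean and variance | $v/\Delta^2+\Delta^{-4/3}$ | $v\gtrsim\Delta^{2/3}$ |
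| Four moments | $v/\Delta^2+\Delta^{-8/7}$ | $v\gtrsim\Delta^{6/7}$ |
| $q$ moments, $q$ fixed and even | $v/\Delta^2+\Delta^{-2q/(2q-1)}$ | $v\gtrsim\Delta^{(2q-2)/(2q-1)}$ |
| Entire law | $v/\Delta^2+\sqrt{\log(e/\Delta)}/\Delta$ | $v\gtrsim\Delta\sqrt{\log(e/\Delta)}$ |

Since $N(\Delta)\le2/\Delta^2$, the cost never exceeds the order of the reward-only benchmark. It has the oracle order exactly when $v\gtrsim\Delta B(\Delta)$, and reducing $v$ below this threshold saves only a constant factor. For example, when $v=\Delta^2$, the bound (2) is polylogarithmic. On the same instance, an algorithm that relies only on the proxy mean and the two variances needs order $\Delta^{-4/3}$ pulls.

No fixed number of moments matches the last row of Table 1. One statistic adapted to the proxy's tail does, and this holds for every unbounded proxy.

**Proposition 5.** *Let $W$ be unbounded, and put $\tau(t)=\mathbb E[W^2;|W|\ge t]$ and $F(w)=w^2\tau(|w|)^{-3/4}$. Then $\mathbb EF(W)\le4$. Let $B_F$ and $B_\infty$ be the effective ranges for $\operatorname{span}\{1,w,w^2,F\}$ and for the complete summary. For all $\Delta\in(0,1]$,*

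$$B_\infty(\Delta)\le B_F(\Delta)\le8B_\infty(\Delta).$$

## 5. Conclusion

We have determined, up to universal constants, how much a proxy can save when the reward is only known to have bounded variance. The oracle term $(1-\rho^2)/\Delta^2$ survives without Gaussianity. The gap-independent calibration cost does not, and is replaced by $B(\Delta)/\Delta$. Offline tail statistics, which carry no information in the Gaussian model, can lower this cost by a polynomial factor.

Two questions remain. The first is to find the exact leading constants and a practical algorithm that attains them. The second is to extend the effective range to summaries estimated from a limited or shifted offline sample.

# Appendix

## A. Proof of Theorem 1

We use the following lemma, proved in Section A.1.

**Lemma 1.** *Let $P$ be a consistent law for an arm with a complete or regular summary. Let $\Delta\in(0,1]$, and suppose (i) or (ii) holds. Then there is a consistent law $Q$ with $\mathbb E_QX>p+\Delta$ and $\mathrm{KL}(P,Q)\le C_1/N(\Delta)$, where $C_1$ is universal. There is also such a law with $\mathbb E_QX<p-\Delta$. If $\operatorname{Var}_PX=1$, both can be chosen with unit reward variance.*

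We may take $n$ to be an integer. Let $A$ be the event that the algorithm stops within $n$ pulls and recommends $i^*$. Then $\Pr(A)\ge1/2-\delta\ge7/16$.

Fix an arm $i$ and replace its law $P_i$ by the law $Q_i$ from Lemma 1 with $\Delta=\Delta_i$. We raise the mean if $i\ne i^*$ and lower it if $i=i^*$. In the new instance $i^*$ is suboptimal, so $A$ has probability $\Pr'(A)\le\delta$.

Let $T_i$ count the pulls of arm $i$ among the first $\min\{T,n\}$ pulls. The chain rule and data processing (Garivier et al. 2019, Section 2) give

$$\mathbb E[T_i]\,\mathrm{KL}(P_i,Q_i)\ge\mathrm{kl}\big(\Pr(A),{\Pr}'(A)\big)\ge\tfrac7{16}\log\tfrac1\delta-\log2\ge\tfrac3{16}\log\tfrac1\delta .$$

Here $\mathrm{kl}$ is the Bernoulli divergence, and we used $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. Since $\sum_iT_i\le n$, this proves (5) with $c=3/(16C_1)$. The bound on $\mathbb ET$ follows from Markov's inequality. ∎

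### A.1. Proof of Lemma 1

We need a duality lemma, proved in Section A.2.

**Lemma 2.** *Suppose the summary is complete or regular. Let $b\ge1$ and $0<\pi\le1$ satisfy $\Lambda(b)>\pi$. Then there are a Borel function $\theta:\mathbb R\to[-1,1]$ and a finite nonnegative measure $\nu$ such that*

$$\mathbb E\theta(W)^2\le\pi,\qquad\int u_b\,d\nu\ge\pi,\qquad\int h\,d\nu=\mathbb E[\theta(W)h(W)]\quad\text{for all }h\in\mathcal H.$$

By the symmetry $X\mapsto-X$, it suffices to raise the mean. Write $\mu$ for the law of $W$, $D_x$ for the point mass at $x$, and $B=B(\Delta)$. We repeatedly use the fact that $Q\ge\varphi P$ as measures, for a positive function $\varphi$, implies $\mathrm{KL}(P,Q)\le-\mathbb E_P\log\varphi$.

**Step 1: An alternative of cost $\Delta$.** Let

$$Q=e^{-\Delta}P+(1-e^{-\Delta})\,D_{p+e^{\Delta/2}}\otimes\mu .$$

Its proxy law is $\mu$, and its reward mean is $p+2\sinh(\Delta/2)>p+\Delta$. Its reward variance is $e^{-\Delta}\operatorname{Var}_PX+1-e^{-\Delta}\le1$. Also $\mathrm{KL}(P,Q)\le\Delta$.

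**Step 2: Spending unused variance.** Suppose $Q_0$ matches the summary and, for some $s\ge8\Delta^2$,

$$\mathbb E_{Q_0}(X-p)>-\Delta,\qquad\mathbb E_{Q_0}(X-p)^2\le1-s.$$

Put $t=4\Delta^2/s\le1/2$ and $Q=(1-t)Q_0+t\,D_{p+s/(2\Delta)}\otimes\mu$. The new component contributes $2\Delta$ to the mean of $X-p$ and $s$ to its second moment. Hence $Q$ is consistent and $\mathbb E_QX>p+\Delta$. Since $-\log(1-t)\le2t$,

$$\mathrm{KL}(P,Q)\le\mathrm{KL}(P,Q_0)+8\Delta^2/s.\tag{7}$$

**Step 3: The case where (ii) fails.** Then (i) holds and $N(\Delta)\le2001v/\Delta^2$. It suffices to obtain $\mathrm{KL}(P,Q)\le16\Delta^2/v$.

- If $v<16\Delta^2$, use Step 1.
- If $\mathbb E\xi^2\ge v/2$, add $2\Delta$ to $X$. The divergence is $2\Delta^2/\mathbb E\xi^2\le4\Delta^2/v$.
- Otherwise, (1) gives $\operatorname{Var}X\le1-v/2$. Use Step 2 with $Q_0=P$ and $s=v/2$.

**Step 4: The case where (ii) holds.** Now $N(\Delta)\le2B/\Delta$, so it suffices to obtain $\mathrm{KL}(P,Q)\le66\Delta/B$. If $B<64$, use Step 1. Otherwise put $b=B/2\ge32$ and $\pi=\Delta/b$. Since $1\le b<B$, we have $\Lambda(b)>\pi$. Condition (ii) and $\Delta B\le1$ give

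$$v\le b\Delta/1000\le1/2000.\tag{8}$$

Take $(\theta,\nu)$ from Lemma 2. Then $\int w^2d\nu\ge b^2(\pi+\nu(\mathbb R))$. Multiply both $\theta$ and $\nu$ by $b^2\pi/(2\int w^2d\nu)$, which is at most $1/2$. After this rescaling, and writing $\theta$ for $\theta(W)$,

$$|\theta|\le\tfrac12,\qquad\mathbb E\theta^2\le\tfrac\pi4,\qquad\mathbb E\theta=\nu(\mathbb R)\le\tfrac\pi2,\qquad\mathbb E[\theta W^2]=\int w^2d\nu=\tfrac{b\Delta}2 .$$

Cauchy–Schwarz under $\nu$ gives $|\mathbb E[\theta W]|=|\int w\,d\nu|\le\Delta/2$.

Define

$$Q_0=(1-\theta(w))P+D_p\otimes\nu .$$

By the last identity in Lemma 2, this is a probability law that matches the summary. Since $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we have $\mathrm{KL}(P,Q_0)\le\pi$. By (8), its reward mean satisfies

$$\mathbb E_{Q_0}(X-p)=-\rho\,\mathbb E[\theta W]-\mathbb E[\theta\xi]\ge-\tfrac\Delta2-\tfrac12\sqrt{\pi v}>-\Delta .$$

To bound its second moment, note that $3b>B$. Proposition 2 therefore gives $\mathbb E[W^2;|W|\ge6b]\le12b^2\Lambda(3b)\le4b\Delta$. Splitting at $|W|=6b$ yields

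$$\mathbb E[\theta^2W^2]\le36b^2\cdot\tfrac\pi4+\tfrac14\cdot4b\Delta=10b\Delta .$$

Using Cauchy–Schwarz and (8),

$$\begin{aligned}\mathbb E_{Q_0}(X-p)^2&=\operatorname{Var}_PX-\rho^2\mathbb E[\theta W^2]-2\rho\,\mathbb E[\theta W\xi]-\mathbb E[\theta\xi^2]\\&\le1-(1-v)\tfrac{b\Delta}2+2\sqrt{10b\Delta v}+\tfrac v2\\&\le1-(0.499-0.2-0.001)\,b\Delta\le1-\tfrac{b\Delta}4 .\end{aligned}$$

Apply Step 2 with $s=b\Delta/4$, which is at least $8\Delta^2$. Then (7) gives $\mathrm{KL}(P,Q)\le33\pi=66\Delta/B$.

**Unit variance.** The shift in Step 3 preserves the reward variance. Every other construction ends by adding a point mass in the reward coordinate. Replace it by a normal law with the same mean, with variance chosen so that $\operatorname{Var}_QX=1$. The summary, the reward mean and the divergence bound are unchanged. ∎

### A.2. Proof of Lemma 2

For the complete summary, take $\theta=(\pi/\Lambda(b))\min\{(u_b)_+,1\}$ and $\nu=\theta\mu$. Since $\Lambda(b)=\mathbb E\psi((u_b(W))_+)$, we get $\int u_b\,d\nu=\pi$ and $\mathbb E\theta^2\le\pi^2/\Lambda(b)\le\pi$.

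Now let the summary be finite and regular. Let $\Theta$ be the convex set of functions with $|\theta|\le1$ and $\mathbb E\theta^2\le\pi$. For $h\in\mathcal H$, put

$$R(h)=\sup_{\theta\in\Theta}\mathbb E[\theta h]\in[0,\infty).$$

If $h$ covers $b$, then $y=\mathbb E\psi(h)>\pi$. The function $\theta=\sqrt{\pi/y}\,\max\{-1,\min\{h,1\}\}$ belongs to $\Theta$ and has $\mathbb E[\theta h]=\sqrt{\pi y}$. Therefore

$$h\text{ covers }b\quad\Longrightarrow\quad R(h)>\pi.\tag{9}$$

Let $\mathcal V$ be the set of finitely supported nonnegative measures with $\int u_b\,d\nu\ge\pi$. Consider the functionals $h\mapsto\mathbb E[\theta h]$ for $\theta\in\Theta$, and $h\mapsto\int h\,d\nu$ for $\nu\in\mathcal V$. They form two nonempty convex subsets of the finite-dimensional dual of $\mathcal H$. The lemma follows if these sets intersect.

Suppose they do not. The separating hyperplane theorem gives a nonzero $h\in\mathcal H$ with

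$$\int h\,d\nu\ge R(h)\qquad\text{for all }\nu\in\mathcal V.\tag{10}$$

Write $u=u_b$ and $t=\inf\{h(w')/u(w'):u(w')>0\}$. Applying (10) to single atoms gives $t\ge R(h)/\pi\ge0$.

Next let $u(w)\le0<u(w')$. For every $M>0$, the measure

$$MD_w+\frac{\pi-Mu(w)}{u(w')}D_{w'}$$

belongs to $\mathcal V$. Substitute it into (10), divide by $M$, and let $M\to\infty$. This gives $h(w)\ge u(w)h(w')/u(w')$. Letting the ratio tend to $t$, we conclude that $h\ge tu$ on all of $\mathbb R$.

If $t>0$, then $h/t$ covers $b$ and $R(h/t)\le\pi$, which contradicts (9). If $t=0$, then $h\ge0$ and $R(h)=0$. Taking $\theta\equiv\sqrt\pi$ gives $\mathbb Eh=0$, which contradicts regularity. ∎

## B. Proof of Theorem 2

Regard the batches for all arms $i$ and levels $j\ge2$ as drawn in advance. Let $\mathcal E_1$ be the event that every resulting interval contains its mean. Proposition 3(a) gives

$$\Pr(\mathcal E_1^c)\le\delta\sum_{j\ge2}j^{-2}<3\delta/4.$$

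**Correctness.** On $\mathcal E_1$, an optimal arm $i$ has $U_i\ge p_i\ge L_{i'}$ for all $i'$, so it is never removed. Hence SLACK is $\delta$-PAC.

**Sample complexity.** Put $\varepsilon_i=\Delta_i/5600$ and $J_i=\lceil\log_2N_i(\varepsilon_i)\rceil\ge2$. Let $\mathcal E_2$ be the event that, for every $i$, the interval at level $J_i$ has width at most $\Delta_i/4$. Proposition 3(b) gives $\Pr(\mathcal E_2^c)\le\delta/4$. We work on the clean event $\mathcal E_1\cap\mathcal E_2$.

Let $r_i$ be the first round with $2\cdot2^{-r_i}<\Delta_i$. Then $2^{-r_i}\ge\Delta_i/4$. If a suboptimal arm $i$ is active in this round, then at its end

$$U_i\le p_i+2^{-r_i}<p_{i^*}-2^{-r_i}\le L_{i^*},$$

so $i$ is removed. The algorithm therefore stops by round $r_{i^*}$. Each arm $i$, including $i^*$, is only asked for widths of at least $\Delta_i/4$, so it never passes level $J_i$.

Block sizes double, so arm $i$ receives $O\big(2^{J_i}(d_i+\log(KJ_i^2/\delta))\big)$ pulls. Proposition 2(b) gives $2^{J_i}\le2\cdot5600^2N_i(\Delta_i)$ and $J_i=O(\log(e/\Delta_i))$. Summing over arms proves (6). ∎

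### B.1. Proof of Proposition 3

We use two published results.

- **Feige (2006, Theorem 1).** If $Y_1,\dots,Y_m$ are independent and nonnegative with mean one, then $\Pr(\sum_jY_j<m+1)\ge1/13$.
- **Uniform convergence for halfspaces (Talagrand 1994).** There is a universal $C'$ with the following property. Given $k\ge C'(D+\log(2/\eta))$ i.i.d. points in $\mathbb R^D$, with probability at least $1-\eta/2$ every closed halfspace has empirical frequency within $1/26$ of its probability.

We choose $C_0$ so that the second result applies with $D=d+2$.

Since $m\ge4$, each block mean of $X$ is within one of $p$ with probability at least $3/4$. Hoeffding's inequality gives $|\tilde p-p|\le1$ except with probability $e^{-k/8}$. This is at most $\eta/4$, because $k\ge26(3+\log(1/\eta))$.

**Part (a).** Represent each block by its means of $X$, $X^2$ and a basis of $\mathcal G$. Let $f=(x-a)^2+g(w)$ with $g\in\mathcal G$ and $g\ge0$. The condition that the block mean of $f$ is at most $(1+1/m)\mathbb Ef$ defines a closed halfspace. By Feige's inequality, it has probability at least $1/13$; the case $\mathbb Ef=0$ is trivial.

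With probability at least $1-\eta/2$, each of these halfspaces contains at least $k/26=\ell$ blocks. Then $\operatorname{Low}(f)\le(1+1/m)\mathbb Ef$ for all such $f$. Hence $\Gamma(a)\le\mathbb E(X-a)^2$ for every $a$, and (3) gives

$$|p-a|\ge\sqrt{(\Gamma(a)-1)_+}.$$

When $|\tilde p-p|\le1$, the anchors used for $L$ satisfy $a\le p$, and those used for $U$ satisfy $a\ge p$. Thus $L\le p\le U$.

**Part (b).** We have $\varepsilon m\ge v/\varepsilon+B(\varepsilon)\ge1$. The integer $c'=\lfloor\varepsilon m\rfloor+1$ exceeds $B(\varepsilon)$, so $\Lambda(c')\le\varepsilon/c'<1/m$. For either kind of summary, $\mathcal G$ therefore contains a function $h$ that covers $c'$ and has $\mathbb E\psi(h)\le1/m$.

Choose $b\in(\varepsilon m+1,\varepsilon m+2]$ so that $a=p-b$ is an integer. Then $h$ covers $b$, and

$$2<b\le3\varepsilon m,\qquad v/b\le\varepsilon.\tag{11}$$

When $|\tilde p-p|\le1$, this anchor is among those used for $L$. Take

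$$g(w)=4b^2-(b+\rho w)^2+2b^2h(w)\in\mathcal G.$$

This function is nonnegative, because $(b+\rho w)^2\le2b^2+2w^2\le4b^2+2b^2h(w)$. Let $f=(X-a)^2+g(W)$. Since $X-a=b+\rho W+\xi$, we have $f=4b^2(1+Z)$, where

$$Z=\frac\xi{2b}+\frac{\rho W\xi}{2b^2}+\frac{\xi^2}{4b^2}+\frac{h(W)}2\ge-1 .$$

*Size of $Z$.* Put $y=|\xi|/b$. The covering property gives $|W|/b\le1+\sqrt{|h|}$. Together with $y\sqrt{|h|}\le(y^2+|h|)/2$, this yields $|Z|\le y+y^2/2+|h|$.

The function $\sqrt\psi$ is increasing and concave on $[0,\infty)$ and vanishes at zero, so it is subadditive. Therefore

$$\mathbb E\psi(Z)\le3\,\mathbb E\big[\psi(y)+\psi(y^2/2)+\psi(h)\big]\le\frac{9v}{2b^2}+\frac3m.\tag{12}$$

Since $|h|\le1/4+\psi(h)$, we also have $\mathbb Ef=4b^2+\mathbb E\xi^2+2b^2\mathbb Eh\le6b^2$.

*Concentration.* For $z\ge-1$, we have $e^{-z}\le1-z+\psi(z)$. Hence $\mathbb Ee^{-Z}\le\exp(-\mathbb EZ+\mathbb E\psi(Z))$. For any fixed set of $\ell$ blocks, Markov's inequality shows that the average of $Z$ over them falls below

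$$\mathbb EZ-\mathbb E\psi(Z)-52/m$$

with probability at most $e^{-52\ell}=e^{-2k}$. There are at most $2^k$ such sets. By (12), except with probability $e^{-k}$,

$$\operatorname{Low}(f)\ge\mathbb Ef-18v-220b^2/m .$$

*The endpoint.* On this event, $\mathbb Ef\le6b^2$ gives $\Gamma(a)\ge\mathbb E(X-a)^2-18v-226b^2/m$. By (1), $\mathbb E(X-a)^2\ge b^2+1-v$. Thus

$$\Gamma(a)-1\ge b^2-s,\qquad s=19v+226b^2/m .$$

Using $\sqrt{(b^2-s)_+}\ge b-s/b$ and (11), we obtain

$$L\ge p-19v/b-226b/m\ge p-697\varepsilon .$$

The same argument applied to $-X$ gives $U\le p+697\varepsilon$. The total failure probability is at most $e^{-k/8}+2e^{-k}\le\eta$. ∎

## C. Omitted Proofs

### C.1. Proof of Proposition 1

For $\Delta<1/2$, start with the jointly Gaussian instance $p_1=1/2$, $p_2=1/2-\Delta$ and $v_1=v_2=\Delta^2$. By (2), with probability at least $1-2\delta$, PROBE returns arm 1 within $n=O(\log^2(e/\Delta))$ pulls.

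Replace $X_2$ by a variable $X_2'\sim\mathcal N(1/2+\Delta,1)$ that is maximally coupled with $X_2$, and keep $W_2$. The total variation distance between the two normal laws is at most $2\Delta/\sqrt{2\pi}$, so $\Pr(X_2'\ne X_2)\le\Delta$.

Arm 2 is now best. The two runs agree for their first $n$ pulls except with probability $n\Delta=o(1)$, which proves the claim. ∎

### C.2. Proof of Proposition 2

The function $w^2/b^2$ covers $b$ and has mean $b^{-2}$. If $h$ covers $b$, then $h/t^2$ covers $tb$, and $\psi(h/t^2)\le\psi(h)/t^2$. This proves (a).

By (a), $b\Lambda(b)$ is nonincreasing and at most $1/b$. Also $tb\Lambda(tb)\le b\Lambda(b)/t$, so $B(\varepsilon/t)\le tB(\varepsilon)$. These facts give (b).

If $h$ covers $b$ and $|w|\ge2b$, then $h(w)\ge3w^2/(4b^2)\ge3$. Hence $\psi(h(w))\ge3w^2/(4b^2)$ on this set, which gives (c). ∎

### C.3. Proof of Proposition 4

Write $\|h\|^2=\mathbb Eh(W)^2$. For even $q$, the function $(w/b)^q$ covers $b$. With $q$ known moments, we therefore have

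$$\Lambda(b)\le b^{-2q}\,\mathbb EW^{2q}.\tag{13}$$

**Part (a), upper bound.** Put $\lambda=\log(e/\Delta)$, and note that $1\le\Delta^{-1/(2\lambda-1)}\le\sqrt e$. Since $\mathbb EW^{2q}=(2q-1)!!\le q^q$, inequality (13) gives $B(\Delta)\le2\sqrt q\,\Delta^{-1/(2q-1)}$.

If $q>\lambda$, including $q=\infty$, use only the moments up to order $2\lceil\lambda/2\rceil\in[\lambda,3\lambda]$. This gives $B(\Delta)=O(\sqrt\lambda)$.

**Part (a), lower bound.** Suppose $b\ge1$ and $b\Lambda(b)\le\Delta$. Let $\phi$ be the standard normal density. Proposition 2(c) gives

$$\Delta\ge\Lambda(b)\ge\Pr(|W|\ge2b)\ge2\phi(3b)\ge e^{-5b^2}.$$

Hence $6b^2\ge\lambda$, which settles the case $q\ge\lambda$.

Now let $q<\lambda$ and put $x=3b$, so that $x^2\ge q$. The Hermite polynomials satisfy $\mathrm{He}_j(x)=\mathbb E(x+\mathrm iW)^j$. For $j\le q$, Jensen's and Minkowski's inequalities give

$$\mathrm{He}_j(x)^2\le\mathbb E(x^2+W^2)^j\le(x^2+j)^j\le(2x^2)^j.$$

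Let $h$ have degree at most $q$ and cover $b$, so that $h(x)\ge8$. Expanding $h$ in the orthonormal basis $\mathrm{He}_j/\sqrt{j!}$ and applying Cauchy–Schwarz,

$$64\le\|h\|^2\sum_{j=0}^q\frac{(2x^2)^j}{j!}\le\|h\|^2\left(\frac{2x^2}q\right)^q\sum_{j=0}^q\frac{q^j}{j!}\le\frac{\|h\|^2}{s^2},\qquad s^2=\left(\frac q{18eb^2}\right)^q\le1 .$$

Gaussian hypercontractivity (Janson 1997, Chapter 5) states that $\mathbb Eh(W)^4\le9^q\|h\|^4$ for polynomials of degree at most $q$. The Paley–Zygmund inequality then gives $\Pr(|h(W)|\ge4s)\ge\frac9{16}9^{-q}$. Since $\psi(4s)\ge4s^2$,

$$\Lambda(b)\ge9^{-q}s^2\ge\left(\frac{\sqrt q}{21b}\right)^{2q}.$$

Combining this with $b\Lambda(b)\le\Delta$ yields $b\ge21^{-4/3}\sqrt q\,\Delta^{-1/(2q-1)}$.

**Part (b).** Infinite support makes $\|\cdot\|$ a norm on polynomials of degree at most $q$. If $h$ covers $b\ge1$, equivalence of norms gives $3\le h(2b)\le C_2b^q\|h\|$. By compactness, $c_2=\min_{\|g\|=1}\mathbb E\psi(g)$ is positive.

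Since $\psi(yz)\ge\psi(y)\psi(z)$, we get $\mathbb E\psi(h)\ge c_2\psi(\|h\|)\ge c_3b^{-2q}$. These constants depend only on $q$ and the law of $W$. Together with (13), this gives $\Lambda(b)\asymp b^{-2q}$, and the claim follows.

**Part (c).** For the complete summary,

$$3\Pr(|W|\ge2b)\le\Lambda(b)\le b^{-2}\,\mathbb E[W^2;|W|>b].$$

If $|W|\le M$, then $M\ge1$ and $\Lambda(M)=0$. Under the polynomial tail assumption, both sides have order $b^{-\alpha}$, which gives the stated value of $B$. ∎

### C.4. Proof of Proposition 5

Let $\tilde\mu(dw)=w^2\mu(dw)$, which is a probability law, and put $V=\tau(|W|)$. Since $\tau(t)=\tilde\mu(|w|\ge t)$, we have $\tilde\mu(V\le x)\le x$ for $x\in[0,1]$. Thus every nonincreasing $\varphi\ge0$ satisfies

$$\mathbb E[W^2\varphi(V)]\le\int_0^1\varphi(x)\,dx.\tag{14}$$

Taking $\varphi(x)=x^{-3/4}$ gives $\mathbb EF(W)\le4$.

Fix $b\ge1$ and let $h=\tau(b)^{3/4}F/b^2$. This function is nonnegative, and it is at least $w^2/b^2$ for $|w|\ge b$, so it covers $b$. Use $\psi(h)\le h$ on $\{|W|\ge b\}$ and $\psi(h)\le h^2$ elsewhere. This gives

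$$\psi(h(W))\le\frac{W^2}{b^2}\min\left\{\left(\frac{\tau(b)}V\right)^{3/4},\left(\frac{\tau(b)}V\right)^{3/2}\right\}.$$

Let $\Lambda_F$ and $\Lambda_\infty$ correspond to the two summaries. Applying (14) and splitting the integral at $\tau(b)$ gives $\Lambda_F(b)\le6\tau(b)/b^2$.

Proposition 2(c) then gives $\Lambda_F(2b)\le2\Lambda_\infty(b)$. By Proposition 2(a), $8b\Lambda_F(8b)\le b\Lambda_\infty(b)$, so $B_F\le8B_\infty$. Finally, $B_\infty\le B_F$ because the complete summary contains the finite one. ∎
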